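# Where the Surplus Sparsity Goes: A Staircase Law for Alternating Minimization in Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization for robust principal component analysis fits a low-rank matrix, declares the $s$ largest residuals to be outliers, and repeats. Its existing theory prescribes $s=4s^*$, where $s^*$ is the true number of outliers. We determine what the algorithm does with the surplus. For a random $d_1\times d_2$ model and a random start, the surplus concentrates on whole rows. The iterates converge to a global optimum that is wrong in exactly $\lfloor (s-s^*)/d_2\rfloor$ rows and exact in all the others, at a rate that is an explicit function of the fractional part of $(s-s^*)/d_2$. The law holds for moderate surpluses, outside narrow windows below its jumps, and allows nearly quadratically many outliers. For $s=4s^*$ it gives a sharp transition at $s^*=d_2/3$.

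## 1 Introduction

Robust principal component analysis (RPCA) [2, 3] separates a data matrix into a low-dimensional signal and a small number of gross errors. The model is
$$Y=L^*+S^*\in\mathbb R^{d_1\times d_2},\tag{1.1}$$
where $L^*$ has rank $r$ and $S^*$ has $s^*$ nonzero entries. A direct way to estimate the two components is to solve
$$\min_{L,S}\|Y-L-S\|_F^2\quad\text{subject to}\quad \operatorname{rank}(L)\le r,\quad \|S\|_0\le s.\tag{1.2}$$
Gu, Wang and Liu [5] treat (1.2) by alternating least squares on the factors of $L$, followed by truncation of the residual to its $s$ largest entries. Their bound on the truncation error improves as $s/s^*$ grows, and they take $s=4s^*$.

Once the outliers have been found, such an algorithm still discards $s-s^*$ clean entries in every iteration. In this paper we ask which entries these are, and what discarding them costs.

If the discarded entries stayed scattered, they would be harmless. We show that they do not. A row with a slightly larger error has more entries discarded. It therefore receives a weaker correction, and takes a larger share of the surplus in the next iteration. Write
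$$\beta=(s-s^*)/d_2,\qquad q=\lfloor\beta\rfloor .$$
We prove that this competition ends with $q$ rows that are never repaired. One further row takes the remaining surplus and sets the convergence rate. The main tool is a quantity that is monotone under the idealized row dynamics and keeps the leading errors away from zero.

**Notation and Organization of This Paper.** We write $d=d_2$ and $p=s^*/(d_1d_2)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ the largest absolute entry. The $r$-th singular value of $L^*$ is $\sigma_r$, the support of $S^*$ is $\Omega^*$, and the $i$-th row of $S^*$ is $S_i^*$. The abbreviation w.h.p. means with probability tending to one as $d\to\infty$.

Section 2 gives examples and reviews earlier work. Section 3 recalls the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Examples and Related Work

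### 2.1 Examples

**Example 2.1 (Wrong optima).** If $s-s^*\ge d_2$, one can replace a row of $L^*$ by another vector in its row space and absorb the change in $S$. The same works for a column if $s-s^*\ge d_1$. The existence of these optima does not decide what the algorithm does. For instance, our result gives exact recovery when $d_1=d_2/2$ and $s-s^*=3d_2/4$, although $L^*$ is then not an isolated optimum.

**Example 2.2 (Rank one).** Let $L^*=uv^\top$, where $v$ has independent entries uniform on $[-\sqrt3,\sqrt3]$. Our formula for the convergence factor becomes $1-(1-(\beta-q))^3$. Take $s=4s^*$. For both $s^*=d/6$ and $s^*=d/2$, the objective tends to zero and the iterates converge with factor $7/8+o(1)$. The first run recovers $L^*$, while the second returns one wrong row.

### 2.2 Related Work

Convex programs [2, 3] and thresholding at a prescribed decreasing level [8] recover $L^*$ without a budget $s$, and under weaker assumptions than ours. Our subject is the plain budgeted iteration.

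For that iteration, Gu et al. [5] allow general supports and design matrices, but their condition restricts $s^*$ to $O(\min(d_1,d_2))$ when the other parameters are fixed. GoDec [14] uses the same truncation, and its analysis gives convergence to a local optimum. Lyu et al. [7] prove local linear convergence for an $\ell_0$-penalized version under a contraction condition at the limit.

Budgeted methods with guarantees for many outliers modify the iteration. Yi et al. [12] cap the number of discarded entries in every row and column. Zhang et al. [13] compose this cap with global truncation. Tanner and Vary [9] keep a global budget and build an incoherence constraint into the low-rank step.

The closest observation is due to Vaknin Laufer and Nadler [10]. For a Gauss–Newton method, they point out that removing too many entries can leave a row undetermined, and they prove guarantees for a capped variant. To our knowledge, it has not been shown that the dynamics selects such degenerate solutions, nor how many rows are lost.

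The first iteration from a random start is the randomized range finder [6]. We also need an anti-concentration bound of the kind studied in [1, 4, 15], and we give a direct proof of the required version.

## 3 The Algorithm

The following is Algorithm 1 of [5] for RPCA, with the random initialization suggested there.

> **Algorithm 1.** Draw $\bar V_0\in\mathbb R^{d\times r}$ uniformly among matrices with orthonormal columns, independently of $Y$. Set $S_0=0$. For $t=0,1,\dots$:
>
> 1. Let $\bar U_{t+1}$ be the orthonormal factor in a thin QR decomposition of $(Y-S_t)\bar V_t$.
> 2. Let $\bar V_{t+1}$ be the corresponding factor of $(Y-S_t)^\top\bar U_{t+1}$.
> 3. Set $L_{t+1}=\bar U_{t+1}\bar U_{t+1}^\top(Y-S_t)$.
> 4. Let $\Omega_{t+1}$ index the $s$ largest magnitudes in $Y-L_{t+1}$, with ties broken arbitrarily. Let $S_{t+1}$ equal $Y-L_{t+1}$ on $\Omega_{t+1}$ and zero elsewhere.

For $t\ge1$, put $P_t=\bar U_t\bar U_t^\top$, $Q_t=\bar V_t\bar V_t^\top$ and $R_t=Y-L_t-S_t$. We have $L_tQ_t=L_t$ and $(I-P_{t+1})(Y-S_t)Q_t=0$. Therefore
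$$L_{t+1}=L_t+R_t-(I-P_{t+1})R_t(I-Q_t).\tag{3.1}$$
The subtracted term is an orthogonal projection of $R_t$, and it equals $Y-L_{t+1}-S_t$. Since step 4 chooses the best $s$-sparse matrix,
$$\|L_{t+1}-L_t\|_F^2\le\|R_t\|_F^2-\|R_{t+1}\|_F^2.\tag{3.2}$$

## 4 Main Theory

We fix the rank $r$, a constant $K\ge3$ and the density in the first assumption below. We let $d\to\infty$ with $1/K\le d_1/d\le K$. Constants depend only on these fixed objects.

**Assumption 4.1.** We have $L^*=UV^\top$. The matrix $U$ is deterministic of rank $r$, and an orthonormal basis of its column space has rows of norm at most $\mu\sqrt{r/d_1}$. The rows $v_1,\dots,v_d$ of $V$ are i.i.d. with identity covariance. Their density is rotation invariant, vanishes outside a ball of radius $b$, and lies between two positive constants inside it.

The uniform law on a ball and truncated Gaussian laws are examples.

**Assumption 4.2.** The support $\Omega^*$ is a uniformly random set of size $s^*\ge d/K$. The nonzero entries of $S^*$ have magnitudes in $[\lambda/K,\lambda]$. They are otherwise arbitrary, and may depend on $V$ and $\Omega^*$.

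**Condition 4.3.** For some $\Lambda\ge\max\{\mu,\log d\}$ and a sufficiently large constant $C_0$,
$$\delta:=\sqrt p+\frac{\lambda\sqrt{s^*}}{\sqrt d\,\sigma_r(U)}\le\Lambda^{-C_0}.$$

The second term is of order $\|S^*\|_F/\sigma_r$. The condition number of $L^*$ does not enter.

To express the rate, let $Z$ be the absolute value of one coordinate of $v_1$, and define
$$h(y)=\mathbb P(Z>y),\qquad g(y)=\mathbb E\big[Z^2\mathbf 1\{Z>y\}\big],\qquad \rho=g\circ h^{-1},$$
where $h$ is inverted on $[0,b]$. The function $\rho$ increases from $0$ to $1$ on $[0,1]$. Its derivative is $(h^{-1})^2\le b^2$.

**Theorem 4.4 (Staircase law).** Suppose that Assumptions 4.1 and 4.2 and Condition 4.3 hold, that $0\le\beta\le\Lambda$, and that $\beta-q\le1-1/\Lambda$. Then w.h.p. the following statements hold.

1. The iterates converge to a global minimizer $(L_\infty,S_\infty)$ of (1.2), and
$$\|L_t-L_\infty\|_F\le\Lambda^C(1-\Lambda^{-C})^t\|S^*\|_F.$$
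2. The matrix $L_\infty$ has the same row space as $L^*$ and differs from $L^*$ in exactly $q$ rows. Each of these rows has error at least $\Lambda^{-C}\lambda\sqrt{pd}$ in Euclidean norm.
3. Every limit point of $\|L_t-L_\infty\|_F^{1/t}$ is within $1/\Lambda$ of $\rho(\beta-q)$.

The next theorem treats proportional budgets. It needs neither $\beta\le\Lambda$ nor any condition on the fractional part of $\beta$.

**Theorem 4.5 (Stalling).** Suppose that Assumptions 4.1 and 4.2 and Condition 4.3 hold, that $\beta\ge1$, and that $s^*/K\le s-s^*\le Ks^*$. Then w.h.p.
$$\|L_t-L^*\|_F\ge\Lambda^{-C}\lambda pd\qquad\text{for all }1\le t\le\Lambda^{-C}/\delta.$$

**Remark 4.6.** Suppose that $\mu\le\log d$ and $\lambda=O(\sigma_r/d)$. For well-conditioned $L^*$, this allows outliers as large as typical entries. Condition 4.3 then holds for $s^*\le d^2/\log^{C}d$. Throughout this range, Theorem 4.4 gives exact recovery from a random start when $s^*\le s\le s^*+(1-\epsilon)d$, for any fixed $\epsilon>0$. It also shows that recovery fails at $s=s^*+d$.

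**Remark 4.7.** For $s=4s^*$ we have $\beta=3s^*/d$. Recovery is exact when $s^*\le(1/3-\epsilon)d$, and Theorem 4.5 applies as soon as $s^*\ge d/3$. For comparison, the rank-$r$ truncated SVD of $Y$ has Frobenius error at most $2\sqrt{2r}\|S^*\|=O(\lambda pd\log d)$, by Lemma 5.1(a) below. Thus, in the setting of Remark 4.6 and up to logarithmic factors, the algorithm is no better than ordinary PCA for its first $d/\sqrt{s^*}$ iterations.

**Remark 4.8.** The failure in Theorem 4.4 can be detected and repaired. Almost surely, a nonzero vector in the row space of $L^*$ has fewer than $r$ zero entries. So the wrong rows are exactly those in which $S_\infty$ has more than $d/2$ nonzero entries. This reveals $q$, and a second run with budget $s-qd$ recovers $L^*$ w.h.p.

## 5 Proof of the Main Theory

We first describe the plan. After one iteration, the error lies almost entirely in the true row space. From then on, the size $x$ of each row error follows approximately the map
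$$\Phi_\tau(x)=x\,g(\tau/x),\qquad \Phi_\tau(0)=0,$$
where $\tau$ is the current truncation level. The random start separates the largest row errors, and a monotone quantity preserves this separation.

We write $A\preceq B$, or $A=\tilde O(B)$, if $|A|\le\Lambda^CB$ for a constant $C$ that does not depend on $C_0$. For nonnegative $A$, the notation $B\succeq A$ means the same. We choose $C_0$ last, so positive powers of $\delta$ absorb all such factors. Put $\xi=\lambda\sqrt p$, and note that
$$1/d\preceq p\le\delta^2,\qquad \xi d/\sigma_r\preceq\delta,\qquad 1+\beta\preceq pd$$
under the hypotheses of either theorem. The middle bound uses Lemma 5.1(c).

Let $\nu=(r+1)/2$. By comparison with the uniform law on the ball, the density $\varphi$ of $Z$ satisfies $\varphi(z)\asymp(b-z)^{\nu-1}$ on $[0,b)$, where $\asymp$ hides constant factors only. Hence, on $[0,b]$,
$$h(y)\asymp g(y)\asymp(b-y)^\nu,\qquad 1-h(y)\asymp y,\qquad 1-g(y)\asymp y^3.\tag{5.1}$$
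Also, $h$ is Lipschitz, $\Phi_\tau$ is nondecreasing, and $\Phi_\tau(x)\le x$.

### 5.1 The data

**Lemma 5.1 (Typical data).** The following hold w.h.p.

(a) Every row and column contains at most $pd\log d$ outliers.

(b) If $pd\ge\log^2d$, every row has at least $pd/2$ outliers, and any two rows share at most $pd/4$ outlier columns. If $pd<\log^2d$, any two rows share at most two outlier columns, and there are $d^{0.9}$ rows with disjoint supports and at least $36K^2$ outliers each.

(c) We have $\|V^\top V/d-I\|\preceq\delta$. Uniformly in $a\ne0$ and $\tau\ge0$, the fraction of indices $j$ with $|\langle a,v_j\rangle|>\tau$ is $h(\tau/\|a\|)+\tilde O(\delta)$. The same holds with $\ge$ in place of $>$, and
$$\Big\|\frac1d\sum_j\langle a,v_j\rangle v_j\mathbf 1\{|\langle a,v_j\rangle|\le\tau\}-\big(1-g(\tau/\|a\|)\big)a\Big\|\preceq\delta\tau.$$

*Proof.* We can couple $\Omega^*$ so that w.h.p. it lies between Bernoulli sets of densities $0.9p$ and $1.1p$. Part (a) and the first case of (b) then follow from binomial tail bounds and a union bound.

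In the second case, the probability that some two rows share three columns is $O(d^5p^6)=o(1)$. Since $pd\ge K^{-2}$, a constant fraction of the rows have at least $36K^2$ outliers w.h.p. By (a), each row support meets at most $\log^6d$ others, so a greedy selection gives the disjoint rows.

For (c) we use the Vapnik–Chervonenkis inequality [11]: over a class of bounded VC dimension, the empirical measure of $d$ i.i.d. points is w.h.p. uniformly within $O(\sqrt{\log d/d})$ of their law. This error is $\tilde O(\delta)$. Apply the inequality to subsets of $\mathbb R^r$ defined by two quadratic inequalities. These include the level sets of the positive and negative parts of each coordinate of the functions being averaged, so integration over the level gives the stated deviations. Rotation invariance identifies the last expectation as $(1-g(\tau/\|a\|))a$. ∎

We assume these properties from now on. Let $P$ and $Q$ be the projectors onto the column and row spaces of $L^*$, and let $\widetilde V=V(V^\top V)^{-1}$. The entries of $Q$ and $\widetilde V$ are $O(1/d)$.

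**Lemma 5.2 (Incoherence).** Suppose that $\operatorname{rank}(L)\le r$ and that every row of $L-L^*$ has norm at most $\sigma_r/(2\sqrt{d_1})$. Then $\sigma_r(L)\ge\sigma_r/2$, and the projector onto the column space of $L$ has entries $\tilde O(1/d)$.

*Proof.* The first claim is Weyl's inequality. Let $L^*=\bar U\Sigma\bar V^\top$ be the SVD. The matrix $L\bar V\Sigma^{-1}$ differs from $\bar U$ by at most $1/(2\sqrt{d_1})$ in each row, so its smallest singular value is at least $1/2$. Its orthonormalization therefore has rows of norm at most $(2\mu\sqrt r+1)/\sqrt{d_1}$. ∎

### 5.2 One iteration

Decompose the error as
$$E_t=L_t-L^*=A_tV^\top+F_t,\qquad A_t=E_t\widetilde V,\qquad F_t=E_t(I-Q).$$
Let $x_i^t$ be the norm of row $i$ of $A_t$. Put $f_t=\|F_t\|_{\max}$ and $\tau_t=\|R_t\|_{\max}$.

Call $t$ *regular* if $\|E_t\|_{\max}\le\xi/\sqrt\delta$. In that case $\|E_t\|_{\max}\le\sqrt\delta\lambda<\lambda/(2K)$, so $\Omega^*\subseteq\Omega_t$. Thus $R_t$ vanishes on $\Omega_t$ and equals $-E_t$ elsewhere.

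We call the elements of $\Omega_t\setminus\Omega^*$ *surplus entries*, and write $n_i^td$ for their number in row $i$. At a regular time, $\sum_in_i^t=\beta$. An entry outside $\Omega^*$ is surplus if its absolute error exceeds $\tau_t$, and is not surplus if its absolute error is below $\tau_t$.

**Lemma 5.3 (Row dynamics).** Let $t$ be regular.

(a) For every $i$, we have $x_i^{t+1}=\Phi_{\tau_t}(x_i^t)+\tilde O(f_t+\delta\tau_t)$.

(b) Let $J$ be a set of $\tilde O(pd)$ rows. Suppose that the rows outside $J$ contain at most $ud$ surplus entries in total, and that their errors are at most $w$ entrywise. Then
$$f_{t+1}\preceq(p+u)w+p(\tau_t+f_t),\qquad x_i^{t+1}\preceq(p+u)w+\sqrt\delta f_t\quad(i\notin J).$$

(c) Let $x>0$. If $x_i^t\ge x$, then $n_i^t\ge h(\tau_t/x)-\tilde O(\delta+f_t/x)$. If $x_i^t\le x$, then $n_i^t\le h(\tau_t/x)+\tilde O(\delta+f_t/x)$.

*Proof.* The rows of $E_t$ and of $E_t+R_tQ_t$ have norm $\tilde O(\sqrt\delta\,\sigma_r/\sqrt d)$. Lemma 5.2 therefore applies to $L_t$ and to $(Y-S_t)Q_t=L_t+R_tQ_t$. This gives $\|P_{t+1}\|_{\max}\preceq1/d$. Since $Q_t$ and $Q$ have equal rank and $F_t=L_t(I-Q)$, it also gives
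$$\|(I-Q_t)Q\|=\|Q_t(I-Q)\|\le2\|F_t\|/\sigma_r\preceq df_t/\sigma_r.$$
The rows of $(I-P_{t+1})R_t$ have norm $\tilde O(\sqrt d\,\tau_t)$. Multiply (3.1) by $\widetilde V=Q\widetilde V$, and use $\tau_td/\sigma_r\preceq\sqrt\delta$. We obtain
$$A_{t+1}=(E_t+R_t)\widetilde V+\big(\text{a matrix with rows of norm }\tilde O(\sqrt\delta f_t)\big).\tag{5.2}$$

(a) Drop the index $t$, and let $a$ be row $i$ of $A$. Row $i$ of $(E+R)\widetilde V$ is
$$a-(V^\top V)^{-1}\sum_jE_{ij}\mathbf 1\{(i,j)\notin\Omega\}\,v_j.$$
Replacing $(V^\top V)^{-1}$ by $I/d$ costs $\tilde O(\delta\tau)$. We compare the coefficient of $v_j$ with $\langle a,v_j\rangle\mathbf 1\{|\langle a,v_j\rangle|\le\tau\}$. Both are bounded by $\tau$, so they differ by at most $4f$ when $f\ge\tau/2$.

When $f<\tau/2$, they differ by at most $f$ unless $(i,j)\in\Omega^*$ or $\big||\langle a,v_j\rangle|-\tau\big|\le f$. The latter requires $\|a\|\ge\tau/(2b)$, and then holds for a fraction $\tilde O(f/\tau+\delta)$ of the indices. In all cases the average difference is $\tilde O(f+\delta\tau)$. Lemma 5.1(c) and (5.2) now give (a).

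(b) The matrix $E_t+R_t$ is the restriction of $E_t$ to $\Omega_t$. Its part outside $J$ has $\tilde O((p+u)d)$ nonzero entries in each row and column, each of size at most $w$. With (5.2), this bounds $x_i^{t+1}$.

Next, $F_{t+1}=P_{t+1}(E_t+R_t)(I-Q)$. Since $V^\top(I-Q)=0$, we may replace the rows of $E_t+R_t$ in $J$ by those of $F_t+R_t$, whose entries are at most $f_t+\tau_t$. The entrywise bounds on $P_{t+1}$ and $Q$ then give the bound on $f_{t+1}$.

(c) Outside $\Omega^*$, an entry is surplus if $|\langle a,v_j\rangle|>\tau+f$, and is not surplus if $|\langle a,v_j\rangle|<\tau-f$. Apply Lemma 5.1, together with the monotonicity and Lipschitz continuity of $h$. ∎

### 5.3 The random start

**Lemma 5.4 (First iterate).** Relabel the rows so that $x_1^1\ge x_2^1\ge\cdots$. Each of the following holds w.h.p.

(a) We have $x_1^1\preceq\xi$ and $f_1\preceq\sqrt p\,\xi$.

(b) For any given integers $1\le\ell\le\ell'\le d\sqrt p$ with $\ell'-\ell+1\ge\ell'/(2\Lambda)$,
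$$x_\ell^1-x_{\ell'+1}^1\ge\Lambda^{-9}\xi.$$

(c) There is a set $J^*$ of $\tilde O(1+\beta)$ rows outside which all entries of $E_1$ have magnitude less than $\tau_1$.

*Proof.* (a) Realize the column space of $\bar V_0$ as that of a standard Gaussian matrix $G\in\mathbb R^{d\times r}$. Put $H=(V^\top G)^{-1}$ and $D=S^*GH$. Given $V$, the matrix $(V^\top V)^{-1/2}V^\top G$ is standard Gaussian of size $r\times r$. Hence, w.h.p., the singular values of $\sqrt dH$ lie in $[1/\log d,\log d]$. Gaussian tail bounds and Lemma 5.1(a) then show that the rows of $D$ have norm $\tilde O(\xi)$.

Since $YG=(U+D)V^\top G$, the projector $P_1$ has the same range as $L^*+DV^\top$. Lemma 5.2 gives $\|P_1\|_{\max}\preceq1/d$. Moreover, $\|P_1-P\|\le\|DV^\top\|/\sigma_r\preceq\delta$, and
$$E_1=DV^\top-P_1DV^\top+P_1S^*.$$
The entries of $P_1S^*$, $PS^*$ and $S^*Q$ are $\tilde O(p\lambda)=\tilde O(\sqrt p\,\xi)$. This bounds $F_1=P_1S^*(I-Q)$.

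Given the data, $\mathbb E\|PS^*G\|_F^2=r\|PS^*\|_F^2$, so $\|PD\|\preceq\delta\xi\sqrt d$ w.h.p. It follows that $\|P_1D\|\preceq\delta\xi\sqrt d$. The rows of $P_1$ have norm $\tilde O(d^{-1/2})$, so those of $P_1D=P_1(P_1D)$ have norm $\tilde O(\delta\xi)$. Hence $A_1$ and $D$ differ by $\tilde O(\delta\xi)$ in every row, which proves (a).

(b) Let $G'$ be an independent copy of $G$, and put $\widetilde G=(I-Q)G+QG'$. This is a standard Gaussian matrix independent of the data and of $H$. Define
$$z_i=\|S_i^*\widetilde GH\|.$$
W.h.p. $\|Q(G-G')\|\preceq1$, so the bound on $S^*Q$ gives $x_i^1=z_i+\tilde O(\delta\xi)$. It therefore suffices to separate the order statistics $z_{(1)}\ge z_{(2)}\ge\cdots$. For this we use the original row labels and condition on the data and $H$.

Call row $i$ *separated* if $S_i^*$ is at distance at least $\lambda\sqrt{pd}/(2K\log d)$ from every multiple of every other row. We claim that w.h.p. the $\lfloor d\sqrt p\rfloor$ largest $z_i$ belong to separated rows. If $pd\ge\log^2d$, all rows are separated by Lemma 5.1(b).

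Otherwise, all rows with at least three outliers are separated. The remaining rows satisfy $z_i\le3\lambda\|H\|\sqrt{\log d}$ w.h.p. For the $d^{0.9}$ disjoint rows of Lemma 5.1(b), the $z_i$ dominate the absolute values of independent centered Gaussians with standard deviation at least $6\lambda\|H\|$. Each exceeds $3.6\lambda\|H\|\sqrt{\log d}$ with probability at least $d^{-0.2}$. So w.h.p. at least $d^{0.7}/2>d\sqrt p$ of them do, and the claim follows.

Now fix $j\le\ell'$ and let $\psi(\widetilde G)=z_{(1)}+\dots+z_{(j)}$. This function is convex and positively homogeneous, and $\mathbb E\psi=O(j\xi\log^2d)$. For an independent standard Gaussian matrix $G''$ and $\epsilon>0$, the second difference
$$\mathcal D=\psi(\widetilde G+\epsilon G'')+\psi(\widetilde G-\epsilon G'')-2\psi(\widetilde G)$$
is nonnegative, and
$$\mathbb E\mathcal D=2\big(\sqrt{1+\epsilon^2}-1\big)\mathbb E\psi\le\epsilon^2\,\mathbb E\psi.$$

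Let $\mathcal B_j$ be the event that $z_{(j)}-z_{(j+1)}\le\eta$ and that the row $i$ in position $j$ is separated. Let $i'$ be the row in position $j+1$. Each $z_k$ has a subgradient $\Gamma_k=S_k^{*\top}(Hw_k)^\top$ with $\|w_k\|=1$. Projecting orthogonally to $S^*_{i'}$ shows that, on $\mathcal B_j$,
$$\|\Gamma_i-\Gamma_{i'}\|_F\ge\Delta:=\xi/(2K\log^2d).$$
Bound one perturbed value of $\psi$ from below by the sum over the current top $j$ rows. Bound the other by the same sum with $i$ replaced by $i'$. The better of the two assignments gives
$$\mathcal D\ge\epsilon|\langle\Gamma_i-\Gamma_{i'},G''\rangle|-\eta.$$
For $\epsilon=3\eta/\Delta$, the mean of the right side over $G''$ is at least $\eta$. Consequently
$$\mathbb P(\mathcal B_j)\le9\eta\,\mathbb E\psi/\Delta^2.$$

Take $\eta=\xi/(\ell'\log^7d)$, so that this probability is $O(1/\log d)$. By Markov's inequality, w.h.p. at most half of the events $\mathcal B_\ell,\dots,\mathcal B_{\ell'}$ occur. Then
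$$z_{(\ell)}-z_{(\ell'+1)}\ge(\ell'-\ell+1)\eta/2\ge\xi/(4\Lambda^8),$$
which proves (b).

(c) Let $\ell=\lceil\Lambda^{C'}(1+\beta)\rceil$ and $J^*=\{1,\dots,2\ell\}$. Since $\ell\preceq pd$, part (b) applies with $\ell'=2\ell$. If (c) fails, then
$$\tau_1\le bx^1_{2\ell+1}+f_1\le b\big(x_\ell^1-\Lambda^{-9}\xi/2\big).$$
By (a), (5.1) and Lemma 5.3(c), we get $n_i^1\ge\Lambda^{-C}$ for all $i\le\ell$, with $C$ independent of $C'$. Taking $C'=C$ contradicts $\sum_in_i^1=\beta$. ∎

We use part (b) for at most three pairs $(\ell,\ell')$. The rest of the proof is deterministic. Call $t$ *confined* if all entries of $E_t$ outside the rows $J^*$ have magnitude less than $\tau_t$. At a regular confined time, Lemma 5.3(b) applies with $J=J^*$, $u=0$ and $w=\tau_t$.

### 5.4 A monotone quantity

The map $\Phi_\tau$ shrinks every row error. The next lemma shows that whenever a leading error shrinks, its relative lead grows by a compensating amount.

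**Lemma 5.5 (Monotonicity).** There are constants $c>0$ and $N\ge2$ with the following property. If $0<\theta<1$, $0<y\le b\theta$ and $\theta'=\theta g(y/\theta)/g(y)$, then
$$\frac{1-\theta'}{1-\theta}\ge1+\frac{cy^3}{b-y}\ge g(y)^{-1/N}.\tag{5.3}$$
Consequently, the function $\Pi(m,M)=(m-M)_+^N/m^{N-1}$, with $\Pi(0,M)=0$, satisfies
$$\Pi\big(\Phi_\tau(m),\Phi_\tau(M)\big)\ge\Pi(m,M)\qquad\text{whenever }0\le\tau\le bM.$$

*Proof.* Put $z=y/\theta\le b$. The left side of (5.3) equals
$$1+\frac{y}{g(y)}\cdot\frac1{z-y}\int_y^zv^2\varphi(v)\,dv.$$
On the first half of $[y,z]$, the integrand is at least a constant times $y^2(b-y)^{\nu-1}$. With (5.1), this gives the first inequality.

By (5.1) we also have $1/g(y)\le1+Cy^3/(b-y)^\nu$. For a large integer $N$, this is at most $(1+cy^3/(b-y))^N$. To see this, keep the linear term of the binomial expansion when $y\le b/2$, and the term of degree $\lceil\nu\rceil$ when $y>b/2$.

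The last assertion is trivial if $m\le M$ or $\tau=0$. Otherwise take $\theta=M/m$ and $y=\tau/m$. The assertion then reads $mg(y)(1-\theta')^N\ge m(1-\theta)^N$, which is (5.3). ∎

Differentiation shows that $\Pi$ is nondecreasing in $m$, nonincreasing in $M$, and $N$-Lipschitz in each variable. Also, $\Pi(m,M)\le(m-M)_+$.

Let $q'=q$ for Theorem 4.4 and $q'=\lceil q/2\rceil$ for Theorem 4.5. Define
$$m_t=\min_{i\le q'}x_i^t,\qquad M_t=\max_{i>q}x_i^t.$$
If $q=0$, statements about $m_t$ are omitted. At a regular time, at least $s-s^*+1>qd$ entries of $E_t$ have magnitude at least $\tau_t$. They cannot all lie in the first $q$ rows, so
$$\tau_t\le bM_t+f_t.\tag{5.4}$$

**Lemma 5.6 (Persistence).** There is a constant $C_1$ with the following property. If
$$f_t+\sum_{j<t}(f_j+\delta\tau_j)\le\Lambda^{-C_1}\xi,\tag{5.5}$$
then $t$ is regular, $\|E_t\|_{\max}\preceq\xi$, and $m_t-M_t\succeq\xi$. The implicit constants do not depend on $t$.

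*Proof.* Lemma 5.4, with $(\ell,\ell')=(q',q)$, gives $\Pi(m_1,M_1)\succeq\xi$. If (5.5) holds at $t$, it holds at every $j<t$, and these times are regular by induction.

By (5.4), Lemma 5.5 applies to the pair $(m_j,M_j+f_j/b)$ with $\tau=\tau_j$. Lemma 5.3(a) and the properties of $\Pi$ give
$$\Pi(m_{j+1},M_{j+1})\ge\Pi(m_j,M_j)-\tilde O(f_j+\delta\tau_j).$$
Lemma 5.3(a) also gives $\max_ix_i^{j+1}\le\max_ix_i^j+\tilde O(f_j+\delta\tau_j)$. Sum both inequalities over $j<t$. For large $C_1$, we obtain $\Pi(m_t,M_t)\ge\Pi(m_1,M_1)/2$ and $\max_ix_i^t\le x_1^1+\xi$. Since $f_t\le\xi$, all three conclusions follow. ∎

We call $t$ *safe* if (5.5) holds.

### 5.5 Proof of Theorem 4.4

Put $u_t=\sum_{i>q}n_i^t$ and $W_t=M_t+f_t$. At every safe time,
$$0\le u_t-(\beta-q)\preceq\delta+W_t/\xi,\qquad W_{t+1}\preceq(u_t+\sqrt\delta)W_t.\tag{5.6}$$
For the first estimate, use $n_i^t\le1$ and apply Lemma 5.3(c) to the rows $i\le q$ with $x=m_t\succeq\xi$. For the second, apply Lemma 5.3(b) with $J=\{1,\dots,q\}$. Both use (5.4).

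Choose a constant $C_2$ much larger than $C_1$ and than the exponents hidden in (5.6) and Lemma 5.6. Let $t_1$ be the first time at which $u_t<\Lambda^{-C_2}$, with $t_1=\infty$ if there is none.

*Times up to $t_1$.* Write $y_t=\tau_t/M_t$. Suppose that $t$ is safe, $M_t>0$ and $f_t\le\sqrt\delta M_t$. Then at least $q+1$ rows have $x_i^t\ge M_t$, and Lemma 5.3(c) gives
$$(q+1)\big(h(y_t)-\tilde O(\sqrt\delta)\big)\le\beta\le q+1-1/\Lambda.$$
By (5.1), this implies
$$y_t\succeq1.\tag{5.7}$$

We show by induction that every finite $t\le t_1$ is safe and confined, with $M_t>0$ and $f_t\le\sqrt\delta M_t$. For $t=1$ this follows from Lemma 5.4, whose part (b) with $\ell=\ell'=q+1$ gives $M_1\succeq\xi$.

Assume the claim up to some $t<t_1$. All surplus entries lie in the rows $J^*$, so
$$\Lambda^{-C_2}\le u_t\le|J^*|\big(h(y_t)+\tilde O(\sqrt\delta)\big).$$
Since $|J^*|\preceq1$, we have $h(y_t)\succeq1$. By (5.1) and (5.7), both $g(y_t)\succeq1$ and $1-g(y_t)\succeq1$. Lemma 5.3(a) now gives
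$$M_{t+1}/M_t=g(y_t)+\tilde O(\sqrt\delta)\in[\Lambda^{-C},\,1-\Lambda^{-C}].\tag{5.8}$$
Lemma 5.3(b), applied to $J^*$, gives
$$f_{t+1}+\max_{i\notin J^*}x_i^{t+1}\preceq\delta M_t\preceq\delta M_{t+1}.\tag{5.9}$$
In particular, $f_{t+1}\le\sqrt\delta M_{t+1}$. At time $t+1$, the left side of (5.5) is $\tilde O(\sqrt\delta\sum_{j\le t+1}M_j)=\tilde O(\sqrt\delta\,\xi)$ by (5.8). So $t+1$ is safe. Finally, (5.7) gives $\tau_{t+1}\succeq M_{t+1}$, and then (5.9) shows that $t+1$ is confined. This completes the induction.

*Times after $t_1$.* Suppose that $t_1<\infty$. By (5.6) and the choice of $C_2$,
$$\beta-q<\Lambda^{-C_2},\qquad W_{t_1+1}\le\Lambda^{-C_2/2}\xi.$$
At any safe time with $W_t\le\Lambda^{-C_2/2}\xi$, the two estimates in (5.6) give $W_{t+1}\le W_t/\Lambda$. While this contraction continues, the times after $t_1$ contribute only $O(\Lambda^{-C_2/2}\xi)$ to (5.5). By induction, all later times are safe and the contraction persists.

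*The limit.* In both cases every time is safe, and $W_t\preceq(1-\Lambda^{-C})^t\xi$. By (3.2) and (5.4),
$$\|L_{t+1}-L_t\|_F\le\|R_t\|_F\preceq dW_t.$$
As $d\xi\asymp\|S^*\|_F$, summation gives the bound in part 1. Since $R_t\to0$, the limit is feasible and has objective value zero.

Further, $F_t\to0$ and $M_t\to0$, while $m_t\succeq\xi$ and $\sigma_r(L_t)\ge\sigma_r/2$. So $L_\infty$ has the correct row space, and its rows $i>q$ are exact. Each row $i\le q$ has error $\succeq\xi\sqrt d$. This proves part 2.

*The rate.* If $t_1<\infty$, then $\rho(\beta-q)$ and all the limit points in part 3 lie in $[0,1/\Lambda]$, and we are done.

Suppose that $t_1=\infty$, and put $\theta_t=\max_{i>q+1}x_i^t/x_{q+1}^t$. Lemma 5.4 gives $1-\theta_1\succeq1$. As long as $\theta_t<1$, we have $M_t=x_{q+1}^t$ and
$$\theta_{t+1}=\theta_t\,g(y_t/\theta_t)/g(y_t)+\tilde O(\sqrt\delta).$$
If $y_t\le b\theta_t$, then (5.3) and (5.7) show, inductively, that $1-\theta_t$ grows by a factor of at least $1+\Lambda^{-C}$. This cannot continue forever. Once $y_t>b\theta_t$, we get $\theta_{t+1}\preceq\sqrt\delta$, and by (5.7) this case then persists.

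For large $t$, the rows $i>q+1$ therefore contain no surplus entries. Hence $u_t=n_{q+1}^t=h(y_t)+\tilde O(\sqrt\delta)$. Since $W_t\to0$, (5.6) gives $h(y_t)=\beta-q+\tilde O(\sqrt\delta)$. By (5.8) and the Lipschitz continuity of $\rho$,
$$M_{t+1}/M_t=\rho(\beta-q)+\tilde O(\sqrt\delta)$$
for all large $t$. Part 3 follows because $\sqrt d\,M_t/2\le\|L_t-L_\infty\|_F\preceq dM_t$. ∎

### 5.6 Proof of Theorem 4.5

Let $T=\Lambda^{-C_3}/\delta$ for a large constant $C_3$. Let $t_0\ge2$ be the first time that is not confined, with $t_0=\infty$ if there is none. We claim that every $t\le\min(t_0,T)$ is safe and satisfies $f_t\le\max(f_1,\sqrt p\,\xi)$.

This holds for $t=1$. If it holds up to some $t<t_0$, then $\tau_t\preceq\xi$ by Lemma 5.6. Lemma 5.3(b), applied to $J^*$, gives
$$f_{t+1}\preceq p\xi,\qquad\max_{i\notin J^*}x_i^{t+1}\preceq\sqrt{\delta p}\,\xi.\tag{5.10}$$
For $t+1\le T$, the left side of (5.5) at time $t+1$ is $\tilde O(T\delta\xi)$, with an exponent independent of $C_3$. This proves the claim when $C_3$ is large.

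Since $q'd\ge\beta d/4\ge s^*/(4K)$, Lemma 5.6 yields
$$\|E_t\|_F\ge\|A_tV^\top\|_F\ge\tfrac12\sqrt{q'd}\,m_t\succeq\xi\sqrt{s^*}\qquad\text{for }t\le\min(t_0,T).\tag{5.11}$$

It remains to treat $t_0<t\le T$. At time $t_0$, some entry outside $J^*$ has absolute error at least $\tau_{t_0}$. By (5.10), $\tau_{t_0}\preceq\sqrt{\delta p}\,\xi$, and so $\|R_{t_0}\|_F\preceq\sqrt\delta\,\xi\sqrt{s^*}$. Summing (3.2) and applying the Cauchy–Schwarz inequality gives
$$\|L_t-L_{t_0}\|_F\le\sqrt T\,\|R_{t_0}\|_F\preceq\Lambda^{-C_3/2}\xi\sqrt{s^*}.$$
For large $C_3$, this is at most half of the lower bound (5.11) at time $t_0$. Since $\xi\sqrt{s^*}\asymp\lambda pd$, the theorem follows. ∎

## 6 Conclusions

In the model studied here, randomly started alternating minimization loses one row for every $d_2$ units of surplus budget, and the remainder determines its speed. The admissible error in $s$ is therefore additive, about one row's length, however many outliers there are.

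The results are asymptotic, and we report no experiments. The proofs do not cover untruncated Gaussian factors, spectral initialization, or a constant fraction of outliers. When $\beta$ is very large or lies just below an integer, we obtain only the finite-horizon bound of Theorem 4.5, under its hypotheses, and the limit remains undetermined.
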